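# Sharp prior-dependent regret of posterior sampling reinforcement learning with function approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study posterior sampling for reinforcement learning (PSRL) in linear mixture MDPs of dimension $d$ and horizon $H$, over $L$ episodes and $T=HL$ steps. For every prior with finite covariance, including priors correlated across stages, we bound the Bayesian regret by $O(d\sqrt{\mathcal VT})+\widetilde O(d^2H^2)$. Here $\mathcal V\le H^2/4$ is the prior mean of the variance of the optimal return. The leading term has no logarithmic factor, so PSRL attains the minimax rate $dH\sqrt T$ up to a universal constant once $L\ge\widetilde O(d^2H)$. This improves the $O(d\sqrt{H^3T\log T})$ bound of Li and Luo (2024) and the $\widetilde O(dH\sqrt T)$ bound of Goo and Hong (2026). We also replace $d$ by a functional of the spectrum of the prior covariance, and prove that this functional is optimal up to logarithms.

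## 1 Introduction

PSRL draws one model from the posterior in each episode and follows the optimal policy of that model. It is a natural way to use domain knowledge or historical data in exploration, so its guarantees should reflect what the prior already knows.

**Motivation.** Li and Luo (2024) gave the first such guarantee with function approximation. For independent stage parameters with prior covariances $\Gamma_h$, their regret bound is
$$\Big(2dH^3L\sum_h\log\det(I+L\Gamma_h)\Big)^{1/2}.\tag{1}$$
Its worst case exceeds the known lower bound by a factor $\sqrt{H\log T}$, and they conjectured that the logarithm is necessary. Goo and Hong (2026) removed the factor $\sqrt H$ and the independence assumption. Their rate is a worst case over priors and holds up to logarithms.

**Important Question.**

> *What is the exact order of the regret of PSRL, and which properties of the prior determine it?*

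### 1.1 Key Contributions

- **A leading term without logarithms** (Theorem 1(i)). It holds for arbitrary joint priors and scales with the variance of the optimal return. It refutes the conjectured lower bound $\Omega(dH\sqrt{T\log T})$ for MDPs that stay fixed across episodes.
- **A dimension-free bound** (Theorem 1(ii)). It needs only the prior covariances, and it improves (1) for every prior up to logarithms.
- **A matching lower bound** (Theorem 2) for every covariance spectrum.

### 1.2 Preview of Technical Novelty

*Comparison with an oracle episode.* We add to the probability space one unobserved episode of the optimal policy in the true model. The conditional laws of the real and oracle episodes agree within a factor of four, outside sets of small total mass.

*Width reduction.* The usual potential argument loses a logarithm because the features change over time. The oracle's feature does not change. We show that the reciprocal of its confidence width grows linearly.

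*Decoupling width from noise.* The sampled model is correlated with the estimation noise, and a union bound would restore the logarithm. We instead compare each dyadic block of noise with a width fixed before that block begins.

### 1.3 Related Works

**Linear function approximation.** Value-targeted regression is due to Ayoub et al. (2020). Zhou et al. (2021) proved the lower bound $\Omega(dH\sqrt T)$ and matched it up to logarithms by optimism. Our lower bound adapts their construction. We weight observations by inverse widths, a device used by He et al. (2022) and related to online Lewis weights (Woodruff and Yasuda, 2023). Zhao et al. (2023) showed that normalizing by widths adapts to unknown variances, and obtained variance-dependent regret with logarithmic factors.

**Randomized exploration.** Bubeck and Liu (2013) removed the logarithm for Thompson sampling with finitely many arms. Gopalan (2026) obtained $O(d\sqrt T)$ regret in linear bandits with modified sampling rules. We leave PSRL unchanged and use regression only in the analysis.

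**Bayesian regret analysis.** We transfer confidence statements from the true model to the sample as in Osband et al. (2013) and Russo and Van Roy (2014). Telescoping squared values to control variances is also known (Azar et al., 2017; Goo and Hong, 2026). Zhu et al. (2026) separated the cost of a diffuse prior from the long-run regret in linear-Gaussian bandits, up to logarithms.

## 2 Preliminaries

**Finite horizon MDP.** The state and action spaces are standard Borel, and the stages are $h=0,\dots,H-1$. We write $x=(h,s,a)$. As in Li and Luo (2024), the mean reward $R(x)\in[0,1]$ and the initial state distribution are known.

**Linear mixture MDPs.** A model $\Theta=(\theta_0,\dots,\theta_{H-1})$, with $\theta_h\in\mathbb R^d$, has transition kernel $P_\Theta(\cdot\mid x)=\langle\theta_h,\phi(\cdot\mid x)\rangle$ for a known $\phi$. For a bounded function $W$ of the state, let $\phi_W(x)=\int W\,d\phi(\cdot\mid x)$. Thus $P_\Theta W(x)=\langle\theta_h,\phi_W(x)\rangle$. The true model $\Theta^*$ is drawn from a prior on valid models. Fix a measurable choice of optimal deterministic policy $\pi^\Theta$, with value functions $V^\Theta_h$ and $V_H^\Theta=0$.

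**PSRL and Bayesian regret.** In episode $\ell$, PSRL samples $\hat\Theta_\ell$ from the posterior and runs $\pi^{\hat\Theta_\ell}$ in the true model. Write
$$\omega_\ell=(\hat\Theta_\ell,s_{\ell,0},\dots,s_{\ell,H}),\qquad \mathcal F_\ell=\sigma(\omega_1,\dots,\omega_{\ell-1}).$$
Given $\mathcal F_\ell$, the models $\hat\Theta_\ell$ and $\Theta^*$ are i.i.d. The Bayesian regret $\mathrm{BR}(L)$ is the expected sum, over $L$ episodes, of the optimal value minus the value of the policy played.

**The oracle episode.** Let $\omega^*=(\Theta^*,s^*_0,\dots,s^*_H)$ be a run of $\pi^{\Theta^*}$ in $\Theta^*$, independent of everything else given $\Theta^*$. The agent never sees it. Define
$$\mathcal V=\mathbb E\,\mathrm{Var}\Big(\sum_hR(x_h^*)\,\Big|\,\Theta^*,s_0^*\Big)\le H^2/4 .$$
Throughout, $C$ is a universal constant that may change between occurrences.

## 3 Bayesian regret bound for PSRL

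**Assumption 1.** $\|\phi_W(x)\|_2\le1$ for every $x$ and every $W$ with values in $[0,1]$.

**Assumption 2.** Each $\theta_h^*$ has a finite prior mean $\mu_h$ and covariance $\Gamma_h$.

Put $\bar B=1+\max_h\sqrt{\operatorname{tr}\Gamma_h}$ and $\iota=\log(8L\bar B)\ge2$. Let $\lambda_{h,1}\ge\dots\ge\lambda_{h,d}$ be the eigenvalues of $\Gamma_h$. For ranks $k_h\in\{0,\dots,d\}$, let $\Pi_h$ project onto the top $k_h$ eigenvectors, and set
$$K=\sum_hk_h^2,\qquad e_h(\vartheta)=\|(I-\Pi_h)(\vartheta-\mu_h)\|_2,\qquad \varepsilon_h^2=\mathbb E\,e_h(\theta_h^*)^2=\sum_{i>k_h}\lambda_{h,i}.$$
Let $\bar\varepsilon_h$ be the least $r\ge\varepsilon_h$ with $\mathbb P(e_h(\theta^*_h)>r)\le1/L$. Both $\varepsilon_h$ and $\bar\varepsilon_h$ vanish when $k_h\ge\operatorname{rank}\Gamma_h$.

> **Theorem 1 (Prior-dependent analysis).** Under Assumptions 1 and 2, for every $L$ and every choice of ranks, PSRL satisfies
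> $$\text{(i)}\quad \mathrm{BR}(L)\le C\sqrt{\mathcal VKL}+CH\Big(\iota^6K+\iota^4L\sum_h\bar\varepsilon_h\Big),$$
> $$\text{(ii)}\quad \mathrm{BR}(L)\le C\iota^{5/2}\sqrt{\mathcal VKL}+CH\Big(\iota^5K+\iota L\sum_h\varepsilon_h\Big).$$

The ranks are not inputs to PSRL, so both bounds may be minimized over them. The proof is in Appendix B.

**Remark 1 (Prior-free bound).** Suppose $\|\theta_h^*\|_2\le B$, so that $\bar B\le1+B$. Taking $k_h=d$ in (i) gives
$$\mathrm{BR}(L)\le Cd\sqrt{\mathcal VT}+Cd^2H^2\iota^6 .$$
In particular, $\mathrm{BR}(L)\le CdH\sqrt T$ whenever $L\ge d^2H\iota^{12}$.

For a spectrum $\lambda_1\ge\dots\ge\lambda_d\ge0$, define
$$\Psi(\lambda)=\min\Big\{T,\ \min_{0\le k\le d}\Big[kH\sqrt T+HT\Big(\sum_{i>k}\lambda_i\Big)^{1/2}\Big]\Big\}.$$

> **Theorem 2 (Optimal dependence on the spectrum).** Let $d,H\ge2$ and $\lambda_d=0$. If $\lambda_{h,i}\le\lambda_i$ for all $h,i$, then PSRL has $\mathrm{BR}(L)\le C\iota^{5/2}\Psi(\lambda)$. Conversely, there is such an instance, with independent stages, on which every algorithm has Bayesian regret at least $\Psi(\lambda)/C$.

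The zero eigenvalue reserves one coordinate for normalizing the kernel. With $\lambda_1=\dots=\lambda_{d-1}=1/d$, the hard instance has $B=2$ and regret $\Omega(\min\{T,dH\sqrt T\})$. Thus Remark 1 is tight up to a constant. For spectra with $\lambda_i\le i^{-\alpha}$ and fixed $\alpha>1$, the regret is $\widetilde O(HT^{1/2+1/(\alpha+1)})$ in every dimension.

**Comparison with Li and Luo (2024).** Combining (ii) with $\mathrm{BR}(L)\le HL$ and $\min\{L,\iota^5K\}\le\sqrt{\iota^5KL}$ gives
$$\mathrm{BR}(L)\le C\iota^{5/2}H\Big(\sqrt{KL}+L\sum_h\varepsilon_h\Big).\tag{2}$$
Let $k_h$ count the eigenvalues of $\Gamma_h$ above $1/T$, and let $\gamma_h=\log\det(I+T\Gamma_h)$. Then $k_h+T\varepsilon_h^2\le2\gamma_h$, so (2) is at most $C\iota^{5/2}(dH^2L\sum_h\gamma_h)^{1/2}$. Since $\gamma_h\le H\log\det(I+L\Gamma_h)$, this never exceeds $C\iota^{5/2}$ times (1). It can be smaller than (1) by polynomial factors in both $H$ and $d$.

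Remark 1 also rules out their conjectured lower bound in the fixed-MDP model that they analyze. Their motivation involved action sets that change over time, a variant we do not address.

**Comparison with Goo and Hong (2026).** Relative to the rate $\widetilde O(dH\sqrt T)$, Theorem 1 removes all logarithms from the leading term, replaces $H$ by $\sqrt{\mathcal V}$ there, and replaces $d$ by ranks adapted to the prior.

## 4 An oracle-episode perspective of model learning

In this section and in Appendices A–D, rewards are divided by $H$. Values then lie in $[0,1]$, and we put $\sigma^2=\mathcal V/H^2$. Lemma 1 is proved in Appendix A and the remaining statements in Appendix C.

### 4.1 Value-targeted errors

A *test* at stage $h$ of episode $\ell$ is a $[0,1]$-valued function $W$ of the next state, determined by $\mathcal F_\ell$, $\hat\Theta_\ell$ and $s_{\ell,0},\dots,s_{\ell,h}$. It defines
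$$X_{\ell,h}=\phi_W(x_{\ell,h}),\qquad Y_{\ell,h}=W(s_{\ell,h+1})-\langle\hat\theta_{\ell,h},X_{\ell,h}\rangle,\qquad \delta_{\ell,h}=\langle\theta_h^*-\hat\theta_{\ell,h},X_{\ell,h}\rangle .$$
Thus $\delta_{\ell,h}\in[-1,1]$ is the mean of $Y_{\ell,h}$ given $\Theta^*$ and the past. The *value tests* are $W=V^{\hat\Theta_\ell}_{h+1}$.

**Lemma 1 (Regret decomposition).** With the value tests, the expected regret of episode $\ell$ is at most $2\,\mathbb E\min\{1,\sum_h|\delta_{\ell,h}|\}$.

Let $(\kappa,\eta_h)$ denote either $(\iota^3,\bar\varepsilon_h)$ or $(\iota^5,\varepsilon_h)$, and put
$$\Lambda=\kappa K+\iota L\sum_h\eta_h .$$

**Proposition 1 (Errors of arbitrary tests).** For either choice, any stage $h$ and any sequence of tests,
$$\mathbb E\sum_{\ell\le L}|\delta_{\ell,h}|\le C\Big[k_h\Big(\kappa\,\mathbb E\sum_{\ell\le L}Y_{\ell,h}^2\Big)^{1/2}+\kappa k_h+\iota L\eta_h\Big].$$

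### 4.2 Comparing real and oracle episodes

For an episode $\omega=(\Theta,s_0,\dots,s_H)$, consider
$$F_\ell(\omega)=\sum_{h=0}^Hf_{\ell,h}(\Theta,s_0,\dots,s_h),$$
where the functions $f_{\ell,h}\ge0$ are determined by $\mathcal F_\ell$. Call $F_\ell$ *admissible* if, for every $h$ and every prefix $(\Theta,s_0,\dots,s_h)$, the mean of $\sum_{j\ge h}f_{\ell,j}$ under $\Theta$ and $\pi^\Theta$ is at most one. Indicators are admissible, as they can be charged at $h=H$.

**Lemma 2 (Comparison).** For admissible $F_\ell$, let $\mathsf p=\mathbb E\sum_\ell F_\ell(\omega_\ell)$ and $\mathsf q=\mathbb E\sum_\ell F_\ell(\omega^*)$. Then
$$\mathsf p\le2\mathsf q+C\Lambda,\qquad \mathsf q\le2\mathsf p+C\Lambda.$$

**Corollary 1 (Cumulative variance).** For the value tests and any deterministic set $\mathcal I$ of episodes,
$$\mathbb E\sum_{\ell\in\mathcal I}\sum_hY_{\ell,h}^2\le2\sigma^2|\mathcal I|+C\Lambda,\qquad \mathbb E\sum_{\ell\in\mathcal I}\sum_h|\delta_{\ell,h}|\le C\big(\sigma\sqrt{\kappa K|\mathcal I|}+\Lambda\big).$$

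### 4.3 Width reduction

In Sections 4.3 and 4.4 we use the value tests and the choice $(\iota^3,\bar\varepsilon_h)$. We assume $K\ge1$ and $L\ge\iota^6K$. Let $\mathsf P_\ell$ and $\mathsf Q_\ell$ be the conditional laws of $\omega_\ell$ and $\omega^*$ given $\mathcal F_\ell$.

Fix a stage with $k=k_h\ge1$ and drop the index $h$. For $1\le n\le L$, define the regularizer
$$\Phi_n=\big(L\bar B^2\,\Pi+(k/n)^2I\big)^{-1}.$$
If $\vartheta$ and $\vartheta'$ are within distance $\sqrt L\bar B$ of $\mu$, then
$$\|\vartheta-\vartheta'\|_{\Phi_n}\le2+(n/k)\big(e(\vartheta)+e(\vartheta')\big).\tag{3}$$
By Markov's inequality, $\theta^*$ is within that distance with probability at least $1-1/L$.

For an episode $\omega$ with model $\Theta$, let $X(\omega)=\phi_{V^\Theta_{h+1}}(x_h)$. Put $c=c_h=1/(C_0k\iota^2)$ for a large universal constant $C_0$. Starting from $G_1=\Phi_L$, define
$$w_\ell(\omega)=\|X(\omega)\|_{G_\ell^{-1}},\qquad v_\ell=\max\{k/L,\ w_\ell,\ w_\ell^2/c\},$$
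$$M_\ell=\int\frac{XX^\top}{v_\ell}\,d\mathsf P_\ell,\qquad G_{\ell+1}=G_\ell+M_\ell+\Phi_L/L .$$
For a set $\mathcal I$ of episodes, with $W_t$ the test of episode $t$, define
$$r_\ell^{\mathcal I}(\vartheta)=\Big\|\sum_{t\in\mathcal I,\,t<\ell}\frac{X_t\big(W_t(s_{t,h+1})-\langle\vartheta,X_t\rangle\big)}{v_t(\omega_t)}\Big\|_{G_\ell^{-1}},\qquad N_\ell^{\mathcal I}=\sum_{t\in\mathcal I,\,t<\ell}Y_t^2 .\tag{4}$$
Both are determined by $\mathcal F_\ell$. We omit $\mathcal I$ when it contains all episodes.

**Lemma 3 (Design).**

(a) Almost surely, $\sum_\ell\int\min\{w_\ell,c\}\,d\mathsf P_\ell\le Ck\iota$.

(b) With probability at least $1-1/L$, for all $\ell\le L$ and all $\vartheta,\vartheta'$,
$$\|\vartheta-\vartheta'\|_{G_\ell}\le4\|\vartheta-\vartheta'\|_{\Phi_L}+2r_\ell(\vartheta)+2r_\ell(\vartheta').$$

Let $p_\ell,q_\ell$ be jointly measurable densities of $\mathsf P_\ell,\mathsf Q_\ell$ with respect to their sum. Define the *overlap set*
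$$\mathcal E_\ell=\{\omega:\ p_\ell\le4q_\ell,\ \ q_\ell\le4p_\ell,\ \ w_{\ell,h}\le c_h\text{ for all }h\text{ with }k_h\ge1\},$$
and let $b_\ell(\omega)=\#\{t<\ell:\omega\notin\mathcal E_t\}$.

**Lemma 4 (Overlap).** $\sum_{\ell\le L}\big[\mathbb P(\omega_\ell\notin\mathcal E_\ell)+\mathbb P(\omega^*\notin\mathcal E_\ell)\big]\le C\Lambda$.

> **Theorem 3 (Width reduction).** For $1\le n\le L$, let $u_n=w_{n+1}\mathbf 1\{b_{n+1}\le n/2\}$. Then $\mathbb E\,u_n(\omega^*)\le145\,k/n$.

### 4.4 Decoupling width from noise

Let $i_0=\lceil\log_2\iota^3\rceil$, $n_i=\lfloor2^{-i}L\rfloor$ and $m=n_{i_0}$. Then $n_i\ge2^{-i-1}L$ for $i\le i_0$, and $L/(4\iota^3)\le m\le L/\iota^3$. For $\ell>m$, put
$$\mathcal E_\ell'=\mathcal E_\ell\cap\{b_\ell\le m/2\},\qquad A_\ell=w_\ell\mathbf 1_{\mathcal E'_\ell}.$$
If $m\le n<\ell$, then $u_n=w_{n+1}\ge w_\ell$ on $\mathcal E'_\ell$. Hence $A_\ell\le u_n$ everywhere.

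**Lemma 5 (Cumulative width).** For $m\le n<L$, let $\Sigma_n=\sum_{\ell>n}\int A_\ell\,d\mathsf P_\ell$. Then
$$\|\Sigma_n\|_{L^4}+\Big\|\sum_{\ell>n}A_\ell(\omega_\ell)\Big\|_{L^2}\le Ck(L/n)^{1/4}.$$

> **Proposition 2 (Decoupling).** For $m\le n<L$ and a deterministic set $\mathcal I\subseteq(n,L]$,
> $$\mathbb E\sum_{\ell>n}A_\ell(\omega_\ell)\big[r_\ell^{\mathcal I}(\theta^*)+r_\ell^{\mathcal I}(\hat\theta_\ell)\big]\le Ck(L/n)^{3/8}\big(1+\mathbb EN^{\mathcal I}_{L+1}\big)^{1/2}.$$

Because $3/8<1/2$, the leading contributions of the dyadic blocks form a convergent geometric series. This is the step that removes the logarithm.

## 5 Discussions

Three questions remain open.

- The bound $CdH\sqrt T$ is proved for $L\ge d^2H\iota^{12}$ and is trivial for $L\le d^2H$. We do not know whether it holds in between.
- The spectral bounds of Theorem 2 differ by $\iota^{5/2}$, and we have not optimized constants or powers of $\iota$. For short runs, (1) can be numerically smaller than our bounds.
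- Theorem 3 relies on one oracle episode serving all times. It does not cover adversarially chosen initial states.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- A. Ayoub, Z. Jia, C. Szepesvári, M. Wang and L. Yang (2020). Model-based reinforcement learning with value-targeted regression. ICML.
- M. G. Azar, I. Osband and R. Munos (2017). Minimax regret bounds for reinforcement learning. ICML.
- S. Bubeck and C.-Y. Liu (2013). Prior-free and prior-dependent regret bounds for Thompson sampling. arXiv:1304.5758.
- T. Goo and K. Hong (2026). Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246.
- A. Gopalan (2026). Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.
- J. He, D. Zhou, T. Zhang and Q. Gu (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS.
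- Y. Li and Z.-Q. Luo (2024). Prior-dependent analysis of posterior sampling reinforcement learning with function approximation. AISTATS; arXiv:2403.11175.
- I. Osband, D. Russo and B. Van Roy (2013). (More) efficient reinforcement learning via posterior sampling. arXiv:1306.0940.
- D. Russo and B. Van Roy (2014). Learning to optimize via posterior sampling. Mathematics of Operations Research.
- D. Woodruff and T. Yasuda (2023). Online Lewis weight sampling. SODA; arXiv:2207.08268.
- H. Zhao, J. He, D. Zhou, T. Zhang and Q. Gu (2023). Variance-dependent regret bounds for linear bandits and reinforcement learning: adaptivity and computational efficiency. arXiv:2302.10371.
- D. Zhou, Q. Gu and C. Szepesvári (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT; arXiv:2012.08507.
- Y. Zhu, J. Duchi and B. Van Roy (2026). Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022.

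## Appendix A. Regret decomposition

**Proof of Lemma 1.** Let $D_h$ be the value of $\pi^{\hat\Theta_\ell}$ at $(h,s_{\ell,h})$ in the sampled model minus its value there in the true model. Since $\hat\Theta_\ell$ and $\Theta^*$ have the same law, the expected regret of the episode equals $\mathbb ED_0$.

Given both models, the Bellman equations show that $D_h-\sum_{j<h}\delta_{\ell,j}$ is a martingale. Let $\tau$ be the first $h$ with $\sum_{j\le h}|\delta_{\ell,j}|>1$, or $H$ if there is none. This is a stopping time. Since $|D_h|\le1$ and $D_H=0$,
$$\mathbb ED_0\le\mathbb E\Big[\sum_{j<\tau}|\delta_{\ell,j}|+\mathbf 1\{\tau<H\}\Big].$$
Each of the two terms is at most $\min\{1,\sum_h|\delta_{\ell,h}|\}$. ∎

## Appendix B. Proof of Theorem 1

Part (ii) follows from Lemma 1 and Corollary 1 with the choice $(\iota^5,\varepsilon_h)$, after multiplying by $H$.

For part (i), the case $K=0$ follows from (ii). The case $L<\iota^6K$ follows from $\mathrm{BR}(L)\le HL$. We may therefore work in the setting of Section 4.3.

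### B.1 Early and exceptional episodes

By Corollary 1 and $\iota^3m\le L$, the first $m$ episodes cost at most $C(\sigma\sqrt{KL}+\Lambda)$.

For $\ell>m$, Lemma 1 bounds the regret of the episode by
$$2\,\mathbb P(\omega_\ell\notin\mathcal E'_\ell)+2\sum_h\mathbb E\big[\mathbf 1\{\omega_\ell\in\mathcal E'_\ell\}|\delta_{\ell,h}|\big].$$
On $\mathcal E_\ell$ we have $p_\ell\le4q_\ell$. Lemma 4 and Markov's inequality therefore give
$$\sum_{\ell>m}\mathbb P(\omega_\ell\notin\mathcal E_\ell')\le C\Lambda+4\sum_{\ell>m}\mathbb P\big(b_\ell(\omega^*)>m/2\big)\le C\Lambda L/m\le C\iota^3\Lambda .$$

### B.2 The error at one stage

A stage with $k_h=0$ contributes at most $CL\varepsilon_h$, because $|\delta_{\ell,h}|\le e_h(\theta_h^*)+e_h(\hat\theta_{\ell,h})$.

Now fix a stage with $k\ge1$. Split the episodes into $\mathcal I_0=[1,m]$ and $\mathcal I_i=(n_i,n_{i-1}]$ for $1\le i\le i_0$. Write $\bar N_{h,i}=\mathbb EN_{L+1}^{\mathcal I_i}$, and put
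$$a=1+(\bar N_{h,0}/\iota)^{1/2},\qquad \bar r=14a\iota+N^{\mathcal I_0}_{m+1}/a .$$
Then $\mathbb E\bar r\le C\big(\iota+(\iota\bar N_{h,0})^{1/2}\big)$.

For $\ell>m$, consider the three conditions
$$\|\vartheta-\mu\|_2\le\sqrt L\bar B,\qquad e(\vartheta)\le\bar\varepsilon_h,\qquad r_\ell^{\mathcal I_0}(\vartheta)\le\bar r .$$
Each fails for $\vartheta=\theta^*$ with probability at most $1/L$; the third uses Corollary 2 in Appendix D. The conditions depend only on $(\mathcal F_\ell,\vartheta)$, so the same holds for $\hat\theta_\ell$. These failures, together with the failure of Lemma 3(b), contribute at most $7$ to $\sum_\ell\mathbb E|\delta_\ell|$.

When nothing fails, Cauchy–Schwarz, (3) and Lemma 3(b) give
$$\mathbf 1\{\omega_\ell\in\mathcal E_\ell'\}|\delta_\ell|\le CA_\ell(\omega_\ell)\Big[1+\frac{L\bar\varepsilon_h}{k}+\bar r+\sum_{i=1}^{i_0}\big(r_\ell^{\mathcal I_i}(\theta^*)+r_\ell^{\mathcal I_i}(\hat\theta_\ell)\big)\Big].$$
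The first three terms in the bracket are $\mathcal F_{m+1}$-measurable, and $\Sigma_m\le Ck\iota$ almost surely by Lemma 3(a). For the last sum, note that $r_\ell^{\mathcal I_i}=0$ when $\ell\le n_i$, and apply Proposition 2 with $n=n_i$. The stage therefore contributes at most
$$C\Big[k_h\iota^2+\iota L\bar\varepsilon_h+k_h(\iota^3\bar N_{h,0})^{1/2}+\sum_{i=1}^{i_0}2^{3i/8}k_h(1+\bar N_{h,i})^{1/2}\Big].\tag{5}$$

### B.3 Putting everything together

Corollary 1 gives $\sum_h\bar N_{h,i}\le2\sigma^2|\mathcal I_i|+C\Lambda$. We have $\iota^3K\le\Lambda$, $\iota^3|\mathcal I_0|\le L$, and $|\mathcal I_i|\le2^{1-i}L$ for $i\ge1$. By Cauchy–Schwarz over the stages, the sum of (5) is at most
$$C\big(\sigma\sqrt{KL}+\Lambda\big)+C\sum_{i=1}^{i_0}2^{3i/8}\big(2^{-i/2}\sigma\sqrt{KL}+\Lambda\big)\le C\sigma\sqrt{KL}+C\iota^3\Lambda .$$
Adding the costs from B.1 and multiplying by $H$ proves (i). ∎

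## Appendix C. Proofs of the results in Section 4

### C.1 Proof of Proposition 1

Drop the index $h$. If $k=0$, the left side is at most $2L\varepsilon$. If $k>L$, it is at most $k$. Assume $1\le k\le L$.

**Batches.** We assign episodes to batches. Each batch has a capacity $n\le L$ and a cap $\bar e$ on $e(\hat\theta_\ell)$.

- For the choice $(\iota^3,\bar\varepsilon)$, use one batch with $n=L$ and $\bar e=\bar\varepsilon$. Leave out the episodes that exceed the cap.
- For the choice $(\iota^5,\varepsilon)$, leave out the episodes with $e(\hat\theta_\ell)>\sqrt L\bar B$. Give every other episode the least cap $\bar e=2^j/L$, $j\ge0$, that it satisfies. Then $\bar e\le2e(\hat\theta_\ell)+1/L$. Episodes with the same cap fill successive batches of capacities $1,2,4,\dots$. The nonempty batches of a given cap have total capacity at most twice their number of episodes.

In both cases membership is determined by $(\mathcal F_\ell,\hat\Theta_\ell)$, and at most one episode is left out in expectation. The number $J$ of possible batches satisfies $J\iota^3\le C\kappa$. Moreover,
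$$\mathbb E\sum_{\text{nonempty batches}}n\big(\bar e+e(\theta^*)\big)\le C(1+L\eta).\tag{6}$$

**Widths.** In this proof each batch $\mathcal I$ has its own design, started at $\Phi_n$. At an episode of the batch, set
$$w_\ell=\|X_\ell\|_{G_\ell^{-1}},\qquad v_\ell=\max\{k/n,w_\ell,w_\ell^2\},\qquad G_{\ell+1}=G_\ell+X_\ell X_\ell^\top/v_\ell .$$
At other episodes the design is unchanged. The increments have total trace at most $n^2/k$. Also $w_\ell^2/v_\ell\le1$ and $\min\{w_\ell,1\}\le w_\ell^2/v_\ell+k/n$. Lemma 6(b) gives
$$\sum_{\ell\in\mathcal I}\min\{w_\ell,1\}\le Ck\iota .\tag{7}$$

**Confidence.** Define $r^{\mathcal I}_\ell$ by (4) with this design, and fix $a\ge1$. Call $\vartheta$ *plausible* at $\ell$ if $\|\vartheta-\mu\|_2\le\sqrt L\bar B$ and
$$r_\ell^{\mathcal I}(\vartheta)\le14a\iota+N_\ell^{\mathcal I}/a\quad\text{for every batch }\mathcal I.$$
By Corollary 2, $\theta^*$ is implausible with probability at most $(J+1)/L$. Plausibility depends only on $(\mathcal F_\ell,\vartheta)$, so the same holds for $\hat\theta_\ell$.

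Suppose both are plausible and $\ell\in\mathcal I$. The vectors inside the norm in (4), at $\hat\theta_\ell$ and at $\theta^*$, differ by $(G_\ell-\Phi_n)(\theta^*-\hat\theta_\ell)$. With (3), this yields
$$\|\theta^*-\hat\theta_\ell\|_{G_\ell}\le R_{\mathcal I}:=2+\frac nk\big(\bar e+e(\theta^*)\big)+28a\iota+\frac{2N^{\mathcal I}_{L+1}}a .$$
Since $|\delta_\ell|\le1\le R_{\mathcal I}$, we get $|\delta_\ell|\le\min\{w_\ell,1\}R_{\mathcal I}$.

Let $\bar N=\mathbb E\sum_\ell Y_\ell^2$. Summing with (6) and (7) gives
$$\mathbb E\sum_\ell|\delta_\ell|\le CJ+Ck\iota\big(Ja\iota+\bar N/a\big)+C\iota(1+L\eta).$$
Take $a=1+(\bar N/(J\iota))^{1/2}$. ∎

### C.2 Proofs of Lemma 2 and Corollary 1

**Lemma 2.** Let $W_{\ell,h}\in[0,1]$ be the mean remaining cost in the definition of admissibility, evaluated in the model $\hat\Theta_\ell$. Use $W_{\ell,h+1}$, as a function of the next state, as the test at stage $h$. Suppress $\ell$ and put $z_h=W_h-f_h\in[0,1]$. Along the real trajectory,
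$$W_{h+1}=z_h+Y_h,\qquad F(\omega_\ell)=W_0+\sum_hY_h .$$
The triples $(\mathcal F_\ell,\hat\Theta_\ell,s_{\ell,0})$ and $(\mathcal F_\ell,\Theta^*,s_0^*)$ have the same law, so $\mathbb EW_0=\mathbb EF(\omega^*)$. Therefore
$$|\mathsf p-\mathsf q|\le\mathsf D:=\mathbb E\sum_{\ell,h}|\delta_{\ell,h}|.$$

Next, $W_{h+1}^2\ge W_h^2-2f_h+2z_hY_h+Y_h^2$ and $W_H^2\le f_H$. Telescoping and using $\mathbb E[z_hY_h]=\mathbb E[z_h\delta_h]$ gives
$$\mathsf N:=\mathbb E\sum_{\ell,h}Y_{\ell,h}^2\le2\mathsf p+2\mathsf D.$$
Proposition 1 and Cauchy–Schwarz give $\mathsf D\le C(\sqrt{\Lambda\mathsf N}+\Lambda)\le\mathsf N/6+C\Lambda$. Hence $\mathsf D\le\mathsf p/2+C\Lambda$, which implies both claims. ∎

**Corollary 1.** For $\ell\in\mathcal I$, take $f_{\ell,0}=0$ and
$$f_{\ell,h+1}=\tfrac12\big(V^\Theta_{h+1}(s_{h+1})-P_\Theta V^\Theta_{h+1}(x_h)\big)^2.$$
Take $F_\ell=0$ for the other episodes. Under $\Theta$ and $\pi^\Theta$, the terms in parentheses are martingale differences. From any stage onward they sum to the centered remaining return, whose variance is at most $1/4$. So $F_\ell$ is admissible and $\mathsf q=\sigma^2|\mathcal I|/2$.

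Lemma 2 gives the first claim. The second follows from Proposition 1, with the tests set to zero outside $\mathcal I$. ∎

### C.3 Proof of Lemma 3

(a) We have $\operatorname{tr}M_\ell\le L/k$ and $\operatorname{tr}(G_\ell^{-1}M_\ell)=\int(w_\ell^2/v_\ell)\,d\mathsf P_\ell\le c\le1$. Lemma 6(b) gives
$$\sum_\ell\operatorname{tr}(G_\ell^{-1}M_\ell)\le C_1k\iota,$$
where $C_1\ge1$ does not depend on $C_0$. Now use $\min\{w_\ell,c\}\le w_\ell^2/v_\ell+k/L$.

(b) Set $C_0=224C_1$. Apply Lemma 7 with the filtration $(\mathcal F_t)$ and
$$\xi_t=\frac{X_tX_t^\top}{v_t(\omega_t)}-M_t,\qquad \|\xi\|_t=\|G_t^{-1/2}\xi G_t^{-1/2}\|_F,\qquad y_t=c\operatorname{tr}(G_t^{-1}M_t),\qquad a=\frac1{56\iota}.$$
The norms decrease because $G_t$ increases. Also $\|\xi_t\|_t\le2c\le a$, $y_t\le a^2$, and
$$\mathbb E[\|\xi_t\|_t^2\mid\mathcal F_t]\le\int(w_t^2/v_t)^2\,d\mathsf P_t\le y_t.$$
On the event $Z\le\iota$, which has probability at least $1-1/L$, the sums $\Xi_\ell=\sum_{t<\ell}\xi_t$ satisfy
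$$\|\Xi_\ell\|_\ell\le\tfrac14+56C_1/C_0=\tfrac12 .$$

For $\Delta=\vartheta-\vartheta'$, write
$$G_\ell\Delta=\Big(1+\frac{\ell-1}L\Big)\Phi_L\Delta+\sum_{t<\ell}\frac{X_tX_t^\top\Delta}{v_t(\omega_t)}-\Xi_\ell\Delta .$$
The three terms have $G_\ell^{-1}$-norms at most $2\|\Delta\|_{\Phi_L}$, $r_\ell(\vartheta)+r_\ell(\vartheta')$ and $\frac12\|\Delta\|_{G_\ell}$. Rearranging proves (b). ∎

### C.4 Proof of Lemma 4

Apply Lemma 2 to three families of indicators.

- For $\{p_\ell>4q_\ell\}$ we have $\mathsf q\le\mathsf p/4$. Together with $\mathsf p\le2\mathsf q+C\Lambda$, this gives $\mathsf p+\mathsf q\le C\Lambda$.
- The sets $\{q_\ell>4p_\ell\}$ are symmetric.
- For $\{w_{\ell,h}>c_h\text{ for some }h\}$, Lemma 3(a) gives $\mathsf p\le\sum_{h:k_h\ge1}Ck_h\iota/c_h\le C\iota^3K\le C\Lambda$. Then $\mathsf q\le2\mathsf p+C\Lambda\le C\Lambda$. ∎

### C.5 Proof of Theorem 3

Let $M_t'=M_t+\Phi_L/L$ and $\psi_t=1+\|X\|^2_{(M_t')^{-1}}/v_t$. Lemma 6(a), applied to $LM_t$, gives $\int\psi_t\,d\mathsf P_t\le3k$. Since $q_t\le4p_t$ on $\mathcal E_t$,
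$$\mathbb E\big[\mathbf 1\{\omega^*\in\mathcal E_t\}\psi_t(\omega^*)\big]\le12k .\tag{8}$$

Fix $\omega$ with $u_n(\omega)>k/L$. The set $\mathcal T=\{t\le n:\omega\in\mathcal E_t\}$ has at least $n/2$ elements. Put $g_t=1/w_t(\omega)$, a nondecreasing sequence. For $t\in\mathcal T$ we have $k/L<w_t\le c$, so $v_t=w_t$ and $g_t\ge1$.

For a positive definite $A$ and $z>0$, the relation $A\succeq zXX^\top$ holds exactly when $z\le\|X\|_{A^{-1}}^{-2}$. Apply this to $G_t$, to $M_t'$, and to their sum $G_{t+1}$. For $t\in\mathcal T$ we obtain
$$g_{t+1}^2\ge g_t^2+\frac{g_t}{\psi_t}\ge\Big(g_t+\frac1{3\psi_t}\Big)^2 .$$
Summing the increments and using Cauchy–Schwarz,
$$w_{n+1}(\omega)\le\frac3{\sum_{t\in\mathcal T}1/\psi_t}\le\frac3{|\mathcal T|^2}\sum_{t\in\mathcal T}\psi_t\le\frac{12}{n^2}\sum_{t\in\mathcal T}\psi_t .$$
By (8), $\mathbb Eu_n(\omega^*)\le k/L+144k/n$. ∎

### C.6 Proof of Lemma 5

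Let $U=\sum_{\ell>n}\int_{\mathcal E'_\ell}u_n\,d\mathsf P_\ell$ and $\varrho=1+U/k$. The function $u_n$ is determined by $\mathcal F_{n+1}$, so $\mathbb E\int u_n\,d\mathsf Q_\ell=\mathbb Eu_n(\omega^*)$ for every $\ell>n$. Hence $\mathbb EU\le4L\,\mathbb Eu_n(\omega^*)$, and Theorem 3 gives $\mathbb E\varrho\le CL/n$.

We now bound $\Sigma_n$ pathwise. Points with $w_\ell\le\max\{u_n/\varrho,k/L\}$ contribute at most $U/\varrho+k\le2k$. Let $\mathcal B_\ell$ be the rest of $\mathcal E'_\ell$. On $\mathcal B_\ell$ we have $v_\ell=w_\ell$. Put
$$\widetilde M_\ell=\int_{\mathcal B_\ell}\frac{XX^\top}{w_\ell}\,d\mathsf P_\ell\preceq M_\ell.$$
The contribution of $\mathcal B_\ell$ to $\Sigma_n$ equals $\operatorname{tr}(G_\ell^{-1}\widetilde M_\ell)$. Furthermore,
$$\sum_{\ell>n}\operatorname{tr}(G_{n+1}^{-1}\widetilde M_\ell)=\sum_{\ell>n}\int_{\mathcal B_\ell}\frac{u_n^2}{w_\ell}\,d\mathsf P_\ell\le\varrho U\le k\varrho^2 .$$
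Lemma 6(b) with $G=G_{n+1}$ gives
$$\Sigma_n\le4k+2k\log(1+\varrho^2)\le Ck\varrho^{1/4}.$$
This proves the $L^4$ bound.

Finally, $\sum_{\ell>n}A_\ell(\omega_\ell)-\Sigma_n$ is a sum of martingale differences. Since $0\le A_\ell\le1$, its second moment is at most $\mathbb E\Sigma_n$. The $L^2$ bound follows because $k(L/n)^{1/4}\ge1$. ∎

### C.7 Proof of Proposition 2

Suppress $\mathcal I$ and define
$$a^2=1+\mathbb EN_{L+1},\qquad \beta_\ell=(1+N_\ell/a^2)^{3/4},\qquad \zeta_\ell(\vartheta)=\big(r_\ell(\vartheta)/a-45\beta_\ell\big)_+ .$$
Then $r_\ell(\vartheta)\le a(45\beta_\ell+\zeta_\ell(\vartheta))$.

Let $Z_j$ be the variable from Corollary 2 at scale $2^ja$. For a given $\ell$, take the least $j\ge0$ with $4^j\ge1+N_\ell/a^2$. Then $2^{3j/2}\le3\beta_\ell$, and
$$r_\ell(\theta^*)/a\le2^j(2+13Z_j)\le15\cdot2^{3j/2}+13\cdot2^{-j/2}Z_j^4 .$$
The last step follows by separating the cases $Z_j\le2^{j/2}$ and $Z_j>2^{j/2}$. Thus, for all $\ell$,
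$$\zeta_\ell(\theta^*)\le\zeta^*:=13\sum_{j\ge0}2^{-j/2}Z_j^4.$$
Minkowski's inequality gives
$$\mathbb E\big[(\zeta^*)^8\mid\mathcal F_{n+1},\omega^*\big]\le C .\tag{9}$$
It remains to bound three sums.

*The observable part.* The sequence $\beta_\ell$ is nondecreasing and $\mathcal F_\ell$-measurable, and $\mathbb E\beta_{L+1}^{4/3}\le2$. By Hölder's inequality and Lemma 5,
$$\mathbb E\sum_{\ell>n}A_\ell(\omega_\ell)\beta_\ell\le\mathbb E[\Sigma_n\beta_{L+1}]\le Ck(L/n)^{1/4}.$$

*The true model.* By Cauchy–Schwarz, (9) and Lemma 5,
$$\mathbb E\sum_{\ell>n}A_\ell(\omega_\ell)\zeta_\ell(\theta^*)\le\mathbb E\Big[\zeta^*\sum_{\ell>n}A_\ell(\omega_\ell)\Big]\le Ck(L/n)^{1/4}.$$

*The sampled model.* The functions $A_\ell$ and $\zeta_\ell$ are determined by $\mathcal F_\ell$, and $A_\ell$ vanishes unless $p_\ell\le4q_\ell$. Using $A_\ell\le u_n$, then (9) and Theorem 3,
$$\mathbb E\big[A_\ell(\omega_\ell)\zeta_\ell(\hat\theta_\ell)^8\big]\le4\,\mathbb E\big[A_\ell(\omega^*)\zeta_\ell(\theta^*)^8\big]\le4\,\mathbb E\big[u_n(\omega^*)(\zeta^*)^8\big]\le Ck/n .$$
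Hölder's inequality with weights $A_\ell(\omega_\ell)$ now gives
$$\mathbb E\sum_{\ell>n}A_\ell(\omega_\ell)\zeta_\ell(\hat\theta_\ell)\le\big(Ck(L/n)^{1/4}\big)^{7/8}\big(CkL/n\big)^{1/8}\le Ck(L/n)^{3/8}.$$
Adding the three bounds and multiplying by $a$ completes the proof. ∎

## Appendix D. Technical lemmas and facts

The first lemma is a rank-truncated form of the elliptical potential argument (Abbasi-Yadkori et al., 2011).

**Lemma 6 (Potential).** Let $1\le k,n\le L$ and $G\succeq\Phi_n$. Let $M=\sum_tM_t$ with $M_t\succeq0$ and $\operatorname{tr}M\le n^2/k$.

(a) $\operatorname{tr}((G+M)^{-1}M)\le2k$.

(b) If $G_t\succeq G+\sum_{j<t}M_j$ and $\operatorname{tr}(G_t^{-1}M_t)\le1$ for all $t$, then
$$\sum_t\operatorname{tr}(G_t^{-1}M_t)\le2k+2k\log\big(1+\operatorname{tr}(G^{-1}M)/k\big)\le Ck\iota .$$

*Proof.* Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $M^{1/2}G^{-1}M^{1/2}$. We have
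$$M^{1/2}G^{-1}M^{1/2}\preceq L\bar B^2M^{1/2}\Pi M^{1/2}+(k/n)^2M.$$
The first term has rank at most $k$, so Weyl's inequality gives $\sum_{i>k}\nu_i\le(k/n)^2\operatorname{tr}M\le k$. The trace in (a) equals $\sum_i\nu_i/(1+\nu_i)\le2k$.

For (b), use $z\le2\log(1+z)$ on $[0,1]$ and $1+\operatorname{tr}A\le\det(I+A)$ for $A\succeq0$. The determinants of $G+\sum_{j<t}M_j$ then telescope, which bounds the sum by $2\sum_i\log(1+\nu_i)$. Apply Jensen's inequality to the first $k$ terms and $\log(1+\nu_i)\le\nu_i$ to the rest. Finally, $\operatorname{tr}(G^{-1}M)\le(L\bar B^2+L^2)L^2$. ∎

**Lemma 7 (Martingales in decreasing norms).** Let $(\mathcal G_t)_{t\ge1}$ be a filtration. Let $\|\cdot\|_t$ be $\mathcal G_t$-measurable Euclidean norms, nonincreasing in $t$. Let $a>0$, and let $\xi_t,y_t$ be $\mathcal G_{t+1}$-measurable with
$$\mathbb E[\xi_t\mid\mathcal G_t]=0,\qquad\|\xi_t\|_t\le a,\qquad0\le y_t\le a^2,\qquad\mathbb E[\|\xi_t\|_t^2\mid\mathcal G_t]\le\mathbb E[y_t\mid\mathcal G_t].$$
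Then there is $Z\ge0$ with $\mathbb P(Z>z\mid\mathcal G_1)\le e^{-z}$ such that, for all $\ell$,
$$\Big\|\sum_{t<\ell}\xi_t\Big\|_\ell\le a(1+13Z)+\frac1a\sum_{t<\ell}y_t .$$

*Proof.* Rescale so that $a=1$. Put $S_\ell=\sum_{t<\ell}\xi_t$, $\chi_t=(1+\|S_t\|_t^2)^{1/2}$, and
$$U_t=\langle S_t,\xi_t\rangle_t/\chi_t+\tfrac12\|\xi_t\|_t^2-y_t .$$
Monotonicity of the norms and concavity of the square root give $\chi_{t+1}\le\chi_t+U_t+y_t$.

Conditionally on $\mathcal G_t$, we have $\mathbb EU_t\le-\frac12\mathbb Ey_t$. Also $|U_t|\le\frac32\|\xi_t\|_t+y_t$, so $\mathbb EU_t^2\le\frac{13}2\mathbb Ey_t$. Since $e^z\le1+z+z^2$ for $z\le1$, it follows that $\mathbb E[e^{U_t/13}\mid\mathcal G_t]\le1$. Take $Z=\sup_\ell\sum_{t<\ell}U_t/13$ and apply Ville's maximal inequality. ∎

For a fixed stage $h$, let $\mathcal G_t$ be generated by $\omega^*$, $\mathcal F_t$, $\hat\Theta_t$ and $s_{t,0},\dots,s_{t,h}$.

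**Corollary 2.** Consider (4) with the design of Section 4.3 or of Appendix C.1. Let $\mathcal I\subseteq(n,L]$, where $n\ge0$ and $\{t\in\mathcal I\}\in\mathcal G_t$. For each $a\ge1$ there is $Z\ge0$ with $\mathbb P(Z>z\mid\mathcal G_{n+1})\le e^{-z}$ such that
$$r_\ell^{\mathcal I}(\theta^*)\le a(1+13Z)+N_\ell^{\mathcal I}/a\quad\text{for all }\ell .$$

*Proof.* Apply Lemma 7 from time $n+1$, with the norms $\|\cdot\|_{G_t^{-1}}$ and
$$\xi_t=\mathbf 1\{t\in\mathcal I\}X_t(Y_t-\delta_t)/v_t,\qquad y_t=\mathbf 1\{t\in\mathcal I\}Y_t^2.$$
Since $v_t\ge\|X_t\|_{G_t^{-1}}$, we have $\|\xi_t\|_{G_t^{-1}}\le|Y_t-\delta_t|\le1$. The remaining conditions follow from $\delta_t=\mathbb E[Y_t\mid\mathcal G_t]$. ∎

## Appendix E. Lower bound and proof of Theorem 2

The upper bound follows from (2) with all $k_h$ equal, together with $\mathrm{BR}(L)\le T$. We prove the lower bound.

**The instance.** The states are $\{0,1\}$, the initial state is $0$, and the actions are $\{\pm1\}^{d-1}$. Let $H'=\lfloor H/2\rfloor$. The reward is $\mathbf 1\{s=1,\ h\ge H'\}$. At a stage $h<H'$, state $0$ moves to state $1$ with probability
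$$\frac1{2H}+\sum_i\Delta_i\xi_{h,i}a_i,\qquad\Delta_i=\alpha_it_i ,$$
where the $\xi_{h,i}$ are independent uniform signs. In all other cases the state does not change. We require
$$\alpha_i\ge0,\qquad\|\alpha\|_2^2\le\tfrac12,\qquad0\le t_i\le\sqrt{\lambda_i},\qquad\Delta_i\le\Delta_0:=\frac1{8\sqrt T},\qquad\sum_i\Delta_i\le\frac1{4H}.$$

Let $P^0$ be the kernel obtained when all $\Delta_i=0$. The instance is a linear mixture MDP with
$$\theta_h^*=\big(\sqrt2,\ (\xi_{h,i}t_i)_i\big),\qquad \phi(s'\mid x)=\Big(\frac{P^0(s'\mid x)}{\sqrt2},\ \mathbf 1\{s=0,h<H'\}(2s'-1)(\alpha_ia_i)_i\Big).$$
Assumption 1 holds, the stages are independent, and $\lambda_{h,i}\le\lambda_i$.

**Regret.** Given the past episodes and the algorithm's internal randomness, its behavior in an episode is described by the actions $a_0,\dots,a_{H'-1}$ that it takes while in state $0$. Let $p_h$ be the resulting jump probabilities and $p_h^*\ge p_h$ the optimal ones. All lie in $[\frac1{4H},\frac3{4H}]$. The regret of the episode is
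$$(H-H')\Big[\prod_h(1-p_h)-\prod_h(1-p_h^*)\Big]\ge\frac H4\sum_{h<H'}(p_h^*-p_h)=\frac H2\sum_{h<H'}\sum_i\Delta_i\mathbf 1\{a_{h,i}\ne\xi_{h,i}\}.$$

Flipping one sign $\xi_{h,i}$ changes at most one Bernoulli transition per episode, with KL divergence at most $32H\Delta_i^2$. The two laws of the history therefore have divergence at most $32T\Delta_0^2=1/2$. By Pinsker's inequality, $\mathbb P(a_{h,i}\ne\xi_{h,i})\ge1/4$ in every episode. Since $H'\ge H/3$, the Bayesian regret is at least $HT\sum_i\Delta_i/24$.

**Choice of the gaps.** By the minimax theorem for bilinear functions,
$$\max_\alpha\sum_i\min\{\alpha_i\sqrt{\lambda_i},\Delta_0\}=\min_{z\in[0,1]^{d-1}}\Big[\Delta_0\sum_iz_i+\Big(\frac12\sum_i(1-z_i)^2\lambda_i\Big)^{1/2}\Big].$$
If exactly $k$ coordinates of $z$ are at least $1/2$, the bracket is at least
$$\frac1{16}\Big[\frac k{\sqrt T}+\Big(\sum_{i>k}\lambda_i\Big)^{1/2}\Big].$$
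Take a maximizing $\alpha$, and choose $t_i$ so that $\Delta_i=\min\{\alpha_i\sqrt{\lambda_i},\Delta_0\}$. If $\sum_i\Delta_i>1/(4H)$, scale all $t_i$ down until equality holds. In either case $HT\sum_i\Delta_i\ge\Psi(\lambda)/16$. Every algorithm therefore has Bayesian regret at least $\Psi(\lambda)/384$. ∎
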